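\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm}

\def\P#1{\mathbf{P}\left\{#1\right\}}
\def\E#1{\mathbf{E}\left[#1\right]}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{A Counting Proof of Stability for Load Balancing\\ with Fast and Slow Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When servers differ in speed, a dispatcher that queries only a few of them can overload part of the system while capacity goes unused elsewhere. Gardner, Abdul Jaleel, Wickeham, and Doroudi introduced the policies JIQ-($d_F$,$d_S$) and JSQ-($d_F$,$d_S$) to avoid this. Their main theorem says that, with routing probabilities chosen to minimize mean response time, both policies are stable at every load $\lambda<1$.

We give one short proof for both policies, in the original model of Poisson arrivals and first-come first-served queues with exponential service times. The proof counts the upward and downward steps of the queues. It applies to any finite number of servers and needs no Lyapunov function, fluid limit, or independence between queues. The same count handles general service times: explicit routing probabilities give stability when the mean service time is finite, and optimal ones do so when the second moment is finite.
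\end{abstract}

\section{Introduction}
\label{sec:intro}

The first requirement on a dispatching policy is that it keep the system stable whenever the servers have enough total capacity. Policies that query $d$ servers uniformly at random can fail this requirement when speeds differ, because too many jobs never see a fast server. Gardner et al.~\cite{gardner} proposed querying $d_F$ fast servers and $d_S$ slow servers, and choosing between the two groups with the help of two probabilities, $p_F$ and $p_S$. A job that must wait joins a random queried server of its group under JIQ-($d_F$,$d_S$), and the one with the shortest queue under JSQ-($d_F$,$d_S$). Theorem~1 of~\cite{gardner} states that both policies, with optimal $p_F$ and $p_S$, are stable for every load $\lambda<1$ and all $d_F,d_S\ge1$.

The argument in~\cite{gardner} treats one server at a time. For suitable $p_F$ and $p_S$, it shows that under JIQ-($d_F$,$d_S$) a busy server receives jobs at no more than $\lambda$ times its speed. It then asserts, without a proof, that choosing the shortest queue preserves stability. That step needs a different argument, because the bound for a single server fails under JSQ-($d_F$,$d_S$). If all servers are busy, a fast server whose queue is strictly the shortest receives jobs at $d_F\lambda$ times its speed.

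The key observation is that the bound remains true for the \emph{set of all servers holding at least $n$ jobs}. Under either policy, this set receives jobs at no more than $\lambda$ times its total speed. A queue that starts empty cannot step down from $n+1$ to $n$ more often than it has stepped up. With exponential service times, these two facts give
\[
\P{X\ge n+1}\le\lambda\,\P{X\ge n},
\]
where $X$ is the queue length at a random time in $[0,t]$ and at a server drawn in proportion to its speed. So $X$ has a geometric tail uniformly in $t$, and the theorem follows. The same inequality gives both stability and a finite mean response time, which is what the passage to optimal parameters requires.

Section~\ref{sec:related} compares this argument with earlier ones, and Section~\ref{sec:model} sets out the model. Sections~\ref{sec:arrivals} and~\ref{sec:exp} contain the whole proof of the main theorem. The rest of Section~\ref{sec:analysis} extends it to general service times and recovers the other theorem of~\cite{gardner}, which concerns high load. Section~\ref{sec:conclusion} concludes.

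\section{Related Work}
\label{sec:related}

We take from~\cite{gardner} the policies, the parameter values $p_F=\mu_Fq_F$ and $p_S\ge\mu_Sq_S$, and the observation that these values cap the probability of waiting in each group. A sequel~\cite{jaleel} uses the same single-server criterion with more speed classes, for rules that see only whether a queried server is idle and how fast it is.

For rules that use queue lengths, the usual tool is the Foster--Lyapunov criterion. The shortest such proof that we know, and the closest to ours, is due to Cruise, Jonckheere, and Shneer~\cite{cruise}. They assume exponential service times and bound the drift of $\sum_i x_i^2$ under shortest-queue routing by comparing it with a static random routing; their argument adapts to the policies studied here. You~\cite{you} applies the criterion to $\sum_i z^{x_i}$ and obtains an exponential moment. Conditions that compare the traffic sent to the longest queues with their total speed appear in~\cite{moyal,hurtado,luo}, and our Lemma~\ref{lem:rate} verifies a condition of this kind. Our simplification lies in the step from that condition to stability. One count replaces the test function, the drift calculation, and the theorems that turn a drift bound into recurrence and a moment bound.

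General service times have required heavier tools, since a short queue may hold a large amount of work. Foss and Chernova~\cite{foss} use fluid limits, and Bramson~\cite{bramson} constructs a Lyapunov function in three parts. Their theorems concern pure shortest-queue routing within a random set of servers, and in other respects are broader than ours: they allow renewal arrivals, and~\cite{bramson} allows other service disciplines.

Balancing the crossings of a level is itself classical. It solves the M/M/1 queue, and it underlies the relation $s_{n+1}=\lambda s_n^d$ for the limiting power-of-$d$ system~\cite{vdk,mitzenmacher}. We use it as an inequality over a finite time interval, where no steady state has to exist in advance. Lemma~\ref{lem:empty} uses the standard device of waiting for a long gap between arrivals; see, e.g., \cite[Section~2]{bramson}.

\section{Model}
\label{sec:model}

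There are $k$ servers, of which $k_F=q_Fk$ have speed $\mu_F$ and $k_S=q_Sk$ have speed $\mu_S$, where $q_F+q_S=1$ and $\mu_F>\mu_S>0$. Write $\mu_i$ for the speed of server $i$. Speeds are normalized so that $\mu_Fq_F+\mu_Sq_S=1$, that is, $\sum_i\mu_i=k$. Arrivals are Poisson with rate $\lambda k>0$. Each job is assigned to a server on arrival, and each server processes its jobs first-come first-served.

Job sizes are independent copies of a positive random variable $\sigma$ with mean $1$, and are hidden from the dispatcher. A job of size $\sigma$ takes time $\sigma/\mu_i$ at server $i$. The main model of~\cite{gardner} has $\sigma$ exponential.

\begin{definition}[\cite{gardner}]
Fix $1\le d_F\le k_F$, $1\le d_S\le k_S$, and $p_F,p_S\in[0,1]$. Each arrival queries a uniformly random set of $d_F$ fast servers and, independently, one of $d_S$ slow servers. Only queried servers are considered below.
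\begin{itemize}
\item If a fast server is idle, the job takes an idle fast server.
\item Otherwise, if a slow server is idle, the job takes an idle slow server with probability $p_S$ and waits at a fast server with probability $1-p_S$.
\item Otherwise, the job waits at a fast server with probability $p_F$ and at a slow server with probability $1-p_F$.
\end{itemize}
Within its group, a job that waits picks a uniformly random server under \textbf{JIQ-($d_F$,$d_S$)} and a server with the fewest jobs under \textbf{JSQ-($d_F$,$d_S$)}. Ties are resolved uniformly at random.
\end{definition}

Start the system empty. Let $X_i(s)$ be the number of jobs at server $i$ at time $s$, including any in service, and let $N(s)=\sum_iX_i(s)$. The system regenerates whenever it empties. We call it \emph{stable} if the time $C$ between successive regenerations has finite mean. For exponential sizes this is positive recurrence of the Markov chain of queue lengths, which is irreducible on the states reachable from the empty state.

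A stable system has a steady state, which is the limit of its time averages~\cite[Chapter~VI]{asmussen}. By Little's law its mean response time is $\E{T}=\E{N}/(\lambda k)$. An unstable system has $\E{T}=\infty$; indeed, by Lemma~\ref{lem:empty} below, it spends a vanishing fraction of time below any fixed number of jobs. A pair $(p_F,p_S)$ is \emph{optimal} if it minimizes $\E{T}$ for the given system. As in the proof of Theorem~1 of~\cite{gardner}, $k$ is finite, so $\E{T}$ is the exact mean and not its approximation for $k\to\infty$.

\section{Analysis}
\label{sec:analysis}

We work with parameters that satisfy
\begin{equation}
\label{eq:params}
p_F=\mu_Fq_F,\qquad p_S\ge\mu_Sq_S .
\end{equation}
Fix $t>0$. Independently of each other and of the system, draw a time $U$ uniformly from $[0,t]$ and a server $I$ with $\P{I=i}=\mu_i/k$. Set $X=X_I(U)$, so that
\begin{equation}
\label{eq:X}
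kt\,\P{X\ge n}=\E{\int_0^t\sum_{i:\,X_i(s)\ge n}\mu_i\,ds}.
\end{equation}

\subsection{Arrivals to long queues}
\label{sec:arrivals}

Let $A_n$ count the arrivals in $[0,t]$ that join a server already holding at least $n$ jobs. The following bound holds for any size distribution.

\begin{lemma}
\label{lem:rate}
Under either policy with parameters~(\ref{eq:params}), $\E{A_n}\le\lambda kt\,\P{X\ge n}$ for all $n\ge0$.
\end{lemma}

\begin{proof}
For $n=0$ both sides equal $\lambda kt$. For $n\ge1$, fix the state just before an arrival and call a server \emph{long} if it holds at least $n$ jobs. Query each group in random order, and let the random pick of JIQ-($d_F$,$d_S$) be the first server queried in the group. Then, under either policy, the job can join a long server only if the first server queried in that group is long.

Given the queried servers and their order, the job waits at a fast server with probability $0$, $1-p_S$, or $p_F$, each at most $\mu_Fq_F$. It waits at a slow server with probability at most $1-p_F=\mu_Sq_S$. So it joins a long server with probability at most
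\[
\mu_Fq_F\,\frac{\#\{\text{long fast servers}\}}{k_F}
+\mu_Sq_S\,\frac{\#\{\text{long slow servers}\}}{k_S}
=\frac1k\sum_{i\text{ long}}\mu_i .
\]
Multiply by the arrival rate $\lambda k$, integrate over $[0,t]$, take expectations, and use~(\ref{eq:X}).
\end{proof}

\subsection{Exponential service times}
\label{sec:exp}

We can now prove the main theorem of~\cite{gardner}, together with a bound that does not depend on $k$, $d_F$, or $d_S$.

\begin{theorem}
\label{thm:main}
Let service times be exponential and let $\lambda<1$. For all $d_F,d_S\ge1$, both JIQ-($d_F$,$d_S$) and JSQ-($d_F$,$d_S$) are stable if $(p_F,p_S)$ satisfies~(\ref{eq:params}) or is optimal. In either case $\E{T}\le 1/(\mu_S(1-\lambda))$.
\end{theorem}

\begin{proof}
Assume~(\ref{eq:params}). Let $D_{n+1}$ count the departures in $[0,t]$ from servers holding at least $n+1$ jobs. Each queue starts empty, so it steps from $j+1$ to $j$ no more often than from $j$ to $j+1$. Summing over servers and over $j\ge n$ gives
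\begin{equation}
\label{eq:count}
D_{n+1}\le A_n .
\end{equation}
A busy server $i$ completes jobs at rate $\mu_i$. Hence~(\ref{eq:X}) and Lemma~\ref{lem:rate} give
\[
kt\,\P{X\ge n+1}=\E{D_{n+1}}\le\E{A_n}\le\lambda kt\,\P{X\ge n}.
\]
Thus $\P{X\ge n}\le\lambda^n$. Since every $\mu_i\ge\mu_S$, we obtain for all $t$
\[
\E{N(U)}\le\frac{k}{\mu_S}\,\E{X}\le\frac{\lambda k}{\mu_S(1-\lambda)} .
\]
An irreducible chain that is not positive recurrent spends a vanishing fraction of time in each finite set~\cite[Theorem~3.8.1]{norris}, which would force $\E{N(U)}\to\infty$. So the system is stable. Letting $t\to\infty$, Fatou's lemma and Little's law give the bound on $\E{T}$. An optimal pair has no larger $\E{T}$, so it obeys the same bound and is also stable.
\end{proof}

\subsection{General service times}
\label{sec:general}

The proof above used exponential sizes twice: in the fact about Markov chains, and in the departure rate. The next lemma replaces the first use. Note that the size of a job has no effect until its service begins, so up to that moment it is independent of the history of the system.

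\begin{lemma}
\label{lem:empty}
Under either policy, with any $p_F$ and $p_S$, the system is stable if $\limsup_{t\to\infty}\P{N(U)\le m}>0$ for some $m$.
\end{lemma}

\begin{proof}
Suppose $\P{N(U)\le m}\ge2\delta>0$ for arbitrarily large $t$. Call a job \emph{large} if its size exceeds $M$. The probability that $N(U)\le m$ and a large job is present at time $U$ is at most
\[
\frac{\lambda k}{\mu_S}\,\E{\sigma\mathbf{1}\{\sigma>M\}}+m\,\P{\sigma>M}.
\]
The first term bounds the expected fraction of $[0,t]$ during which a large job is in service, and the second accounts for waiting jobs. Fix $M$ so that the sum is at most $\delta$.

If at most $m$ jobs are present, none is large, and no job arrives for the next $h=mM/\mu_S$ time units, then the system empties. So $\P{N(U+h)=0}\ge\delta e^{-\lambda kh}$ for arbitrarily large $t$. By the renewal-reward theorem this probability tends to $1/(\lambda k\,\E{C})$, read as $0$ if $\E{C}=\infty$. Hence $\E{C}<\infty$.
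\end{proof}

To replace the second use, we count the starts of services in place of their ends. Let
\[
c=\max\left\{\frac{d_F}{\mu_Fq_F},\ \frac{d_S}{\mu_Sq_S}\right\},
\]
so that an arrival queries server $i$ with probability at most $c\mu_i/k$.

\begin{theorem}
\label{thm:general}
Let $\sigma$ have any distribution on $(0,\infty)$ with mean $1$, and let $\lambda<1$. For all $d_F,d_S\ge1$, both policies are stable under~(\ref{eq:params}). If also $\E{\sigma^2}<\infty$, then every pair that satisfies~(\ref{eq:params}) or is optimal gives a stable system with
\[
\E{T}\le\frac{1+\lambda c\,\E{\sigma^2}}{\mu_S(1-\lambda)} .
\]
\end{theorem}

\begin{proof}
Assume~(\ref{eq:params}). Write $X=B+R$, where $B$ is the number of jobs at server $I$ when the service in progress at time $U$ began, and $R$ is the number that have joined since. If the server is idle, set $B=R=0$.

At most $A_n$ services begin in $[0,t]$ with $n+1$ or more jobs at the server. For $n=0$ this is clear. For $n\ge1$ each such service begins at a departure counted by $D_{n+1}$, so the pathwise bound~(\ref{eq:count}) applies. Now $kt\,\P{B\ge n+1}$ is the expected work done in these services during $[0,t]$, and each has a size of mean $1$ independent of the history before it. By Lemma~\ref{lem:rate},
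\begin{equation}
\label{eq:B}
\P{B\ge n+1}\le\frac{\E{A_n}}{kt}\le\lambda\,\P{X\ge n}.
\end{equation}

Similarly, for $j\ge1$, $kt\,\P{R\ge j}$ is at most the expected total size of the services begun in $[0,t]$ during which the server is queried at least $j$ times. On average at most $\lambda kt$ services begin. Given the history before a service and its size $\sigma$, the number of queries during it is Poisson with mean at most $\lambda c\sigma$. So if $K$ is Poisson with mean $\lambda c\sigma$ given $\sigma$, then
\begin{equation}
\label{eq:R}
\P{R\ge j}\le\epsilon_j:=\lambda\,\E{\sigma\mathbf{1}\{K\ge j\}} .
\end{equation}
Here $\epsilon_j$ does not depend on $t$, and $\epsilon_j\to0$ by dominated convergence.

Together, (\ref{eq:B}) and~(\ref{eq:R}) give $\P{X\ge n+j}\le\lambda\,\P{X\ge n}+\epsilon_j$. Iterating $\ell$ times and taking a union bound over the servers,
\[
\P{\max_iX_i(U)\ge\ell j}\le\frac{k}{\mu_S}\,\P{X\ge\ell j}
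\le\frac{k}{\mu_S}\left(\lambda^\ell+\frac{\epsilon_j}{1-\lambda}\right).
\]
For large $\ell$ and $j$ this is below $1/2$ for all $t$, so Lemma~\ref{lem:empty} with $m=k\ell j$ gives stability.

Finally, suppose $\E{\sigma^2}<\infty$. Summing~(\ref{eq:B}) over $n\ge0$ and~(\ref{eq:R}) over $j\ge1$ gives
\[
\E{X}\le\lambda\left(1+\E{X}\right)+\lambda^2c\,\E{\sigma^2}.
\]
Since $\E{X}\le\lambda kt$ is finite, $\E{X}\le\lambda(1+\lambda c\,\E{\sigma^2})/(1-\lambda)$. The bound on $\E{T}$ and the claim for optimal pairs follow as in Theorem~\ref{thm:main}.
\end{proof}

The second moment is needed only to make the objective $\E{T}$ finite. The response time formula for general service times in~\cite{gardner} requires it as well.

\subsection{Stability at high load}
\label{sec:high}

Theorem~2 of~\cite{gardner} says that, as $\lambda\to1$, condition~(\ref{eq:params}) is sufficient for stability and $p_F=\mu_Fq_F$ is necessary. We have proved sufficiency at every $\lambda<1$. For completeness, we put the necessity argument of~\cite{gardner} in quantitative form.

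\begin{theorem}
\label{thm:high}
Under either policy and any size distribution with mean $1$, a stable system satisfies $|p_F-\mu_Fq_F|\le(c+1)(1-\lambda)$. Hence a fixed $p_F\ne\mu_Fq_F$ gives an unstable system for all $\lambda$ sufficiently close to $1$.
\end{theorem}

\begin{proof}
In steady state work is done at the rate at which it arrives, so $\sum_i\mu_i\P{i\text{ is idle}}=k(1-\lambda)$. Poisson arrivals see time averages, so a job queries some idle server with probability at most $c(1-\lambda)$. Every other job goes to a fast server with probability $p_F$. The fraction $\theta$ of jobs sent to fast servers therefore satisfies $|\theta-p_F|\le c(1-\lambda)$. Neither group can receive more work than its capacity, so $\lambda\theta\le\mu_Fq_F$ and $\lambda(1-\theta)\le1-\mu_Fq_F$. These give $|\theta-\mu_Fq_F|\le1-\lambda$, and the triangle inequality completes the proof.
\end{proof}

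\section{Conclusion}
\label{sec:conclusion}

With parameters~(\ref{eq:params}), JIQ-($d_F$,$d_S$) and JSQ-($d_F$,$d_S$) are stable for the same reason: the servers holding at least $n$ jobs receive at most their speed-weighted share of the arrivals. Counting steps across each level turns this fact directly into a bound on queue lengths.

In the proof of Theorem~\ref{thm:main}, the tail bound depends on the policy only through Lemma~\ref{lem:rate}. It therefore holds for any rule that satisfies the same inequality, with any number of server speeds. We have not determined all the stable pairs $(p_F,p_S)$ at a given load, a question raised in~\cite{gardner}.

\begin{thebibliography}{13}

\bibitem{jaleel}
J.~Abdul Jaleel, S.~Doroudi, K.~Gardner, and A.~Wickeham.
\newblock A general ``power-of-$d$'' dispatching framework for heterogeneous systems.
\newblock {\em Queueing Systems}, 102:431--480, 2022.

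\bibitem{asmussen}
S.~Asmussen.
\newblock {\em Applied Probability and Queues}.
\newblock Springer, second edition, 2003.

\bibitem{bramson}
M.~Bramson.
\newblock Stability of join the shortest queue networks.
\newblock {\em Annals of Applied Probability}, 21(4):1568--1625, 2011.

\bibitem{cruise}
J.~Cruise, M.~Jonckheere, and S.~Shneer.
\newblock Stability of JSQ in queues with general server-job class compatibilities.
\newblock arXiv:2001.09921, 2020.

\bibitem{foss}
S.~Foss and N.~Chernova.
\newblock On the stability of a partially accessible multi-station queue with state-dependent routing.
\newblock {\em Queueing Systems}, 29(1):55--73, 1998.

\bibitem{gardner}
K.~Gardner, J.~Abdul Jaleel, A.~Wickeham, and S.~Doroudi.
\newblock Scalable load balancing in the presence of heterogeneous servers.
\newblock arXiv:2006.13987, 2020.

\bibitem{hurtado}
D.~Hurtado-Lange and S.~T. Maguluri.
\newblock Throughput and delay optimality of power-of-$d$ choices in inhomogeneous load balancing systems.
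\newblock arXiv:2004.00538, 2020.

\bibitem{luo}
Y.~Luo and M.~Zubeldia.
\newblock Load balancing policies in heterogeneous systems: Non-monotone stability and heavy-traffic optimality.
\newblock arXiv:2510.14284, 2025.

\bibitem{mitzenmacher}
M.~Mitzenmacher.
\newblock The power of two choices in randomized load balancing.
\newblock {\em IEEE Transactions on Parallel and Distributed Systems}, 12(10):1094--1104, 2001.

\bibitem{moyal}
P.~Moyal and O.~Perry.
\newblock Stability of parallel server systems.
\newblock arXiv:1904.10331, 2019.

\bibitem{norris}
J.~R. Norris.
\newblock {\em Markov Chains}.
\newblock Cambridge University Press, 1997.

\bibitem{vdk}
N.~Vvedenskaya, R.~Dobrushin, and F.~Karpelevich.
\newblock Queueing system with selection of the shortest of two queues: An asymptotic approach.
\newblock {\em Problemy Peredachi Informatsii}, 32(1):20--34, 1996.

\bibitem{you}
W.~You.
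\newblock Routing information and stationary limits in many-server load balancing.
\newblock arXiv:2611.19766, 2026.

\end{thebibliography}

\end{document}
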